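# What Admissibility Gates Can Certify: A Sharp Inverse-Square Drag Bound for Weak Supersonic Euler Flows past Blunt Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Agentic workflows accept a computed flow after it passes physical gates. In the Mach-10 Apollo study of GRAFT-ATHENA, these concern positivity, entropy, shock containment and the outflow. We determine what exact versions of such gates imply about surface pressure, for bounded steady weak solutions of the three-dimensional Euler equations past a blunt, piecewise smooth convex body. At every supersonic Mach number, a flow whose disturbance upstream of a supersonic exit lies within radius $\Lambda$ has drag at least $cA^2/\Lambda^2$, where $A$ is a sectional area of the body. This nonlinear analogue of von Kármán's bound has the optimal dependence on $\Lambda$, and up to its constant it is the only restriction. Every continuous surface pressure with values in a fixed positive range and drag at least $C/\Lambda^2$ is attained exactly. For the Apollo capsule, on sufficiently large domains and without imposing axisymmetry, exact solutions meet the wall-entropy floor and the Rayleigh–Pitot value with any drag coefficient in $(0,1.84]$.

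## 1. Introduction

A simulation is most useful when no reference solution exists, which is also when it is hardest to check. Automated workflows therefore rely on conditions that every physical solution must satisfy. Toscano, Chai and Karniadakis [1] build such gates into GRAFT-ATHENA and apply them to inviscid Mach-10 flow over the Apollo Command Module. They show that scalar agreement can hide an unphysical field, and they expose one such field through a lower bound on the entropy near the wall. For a linear inverse problem they go further, converting the achieved loss into an error certificate. It is natural to ask whether the Apollo gates, enforced exactly, could give a certificate as well.

Existing theory does not settle this question. Oswatitsch related drag to entropy production [2]. Von Kármán found the least wave drag of a slender body of given length and base area [3], and Hayes expressed wave drag through sections by Mach planes [4], but both results belong to linearized theory. Detached shocks have been constructed ahead of planar blunt wedges [5, 6]. In the opposite direction, convex integration [7] produces many steady incompressible [8] and isentropic [9] flows, on a torus or with compact support. It also produces unsteady gas flows with a prescribed total entropy [10]. These constructions do not connect a given wall load to a supersonic stream.

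Here we prove a lower bound on drag for admissible steady weak solutions past a blunt convex body, with no smallness, slenderness or symmetry assumption. For piecewise smooth bodies we then attain this bound, up to a constant, while prescribing the whole surface pressure within a fixed positive range. The constructed flows are rough, three-dimensional and extend far from the body. They limit what the gates can prove, and do not suggest that the computation in [1] is wrong.

## 2. Results

### 2.1 Exact gates define a class of admissible flows

Write $x=(x_\perp,z)$ and $r=|x_\perp|$, and let $e$ be the axial unit vector. Fix $\gamma>1$ and a Mach number $M>1$. In our units the freestream has density $1$, velocity $e$, sound speed $a=1/M$ and pressure $p_\infty=a^2/\gamma$. For a state $(\rho,u,p)$ set

$$
m=\rho u,\qquad \Pi=\rho u\otimes u+pI,\qquad H=\frac{|u|^2}{2}+\frac{\gamma p}{(\gamma-1)\rho},\qquad s=\ln\frac{p}{\rho^\gamma}.
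$$

The body $B\subset\mathbb R^3$ is compact and convex, has outward normal $\nu$, and contains the origin in its interior. A bounded wall pressure $P\ge0$ has drag

$$D(P)=-\int_{\partial B}P\,\nu\cdot e .$$

**Definition.** An *admissible flow with wall pressure $P$ and radius $\Lambda$* is a bounded measurable field $(\rho,u,p)$ on $\Omega=\{z<h\}\setminus B$, for some $h$ with $B\subset\{z<h\}$, that passes four gates.

- **(G1) Positivity and minimum entropy.** $\inf\rho>0$, $p>0$ and $s\ge s_\infty$.
- **(G2) Conservation, slip wall and entropy inequality.** For all $\varphi\in C_c^\infty(\{z<h\})$,
$$
\int_\Omega m\cdot\nabla\varphi=\int_\Omega Hm\cdot\nabla\varphi=0,\qquad \int_\Omega\Pi\nabla\varphi=-\int_{\partial B}P\nu\varphi ,
$$
and $\int_\Omega s\,m\cdot\nabla\varphi\le0$ if $\varphi\ge0$.
- **(G3) Containment.** $B\subset\{|x|\le\Lambda\}$, and the flow equals the freestream for $|x|>\Lambda$.
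- **(G4) Supersonic exit.** The flow is continuous near and up to $z=h$, where $u_z>\sqrt{\gamma p/\rho}$.

These are continuum versions of requirements in [1], with no tolerance and with the minimum entropy principle [11] imposed everywhere.

### 2.2 Containment forces a minimum drag

A *Mach plane* is a plane $\{n\cdot x=t\}$ with $|n|=1$ and $n\cdot e=a$. Call it *windward* if it meets the interior of $B$ and $\nu\cdot n\le0$ almost everywhere on $\partial B\cap\{n\cdot x<t\}$. The body is *blunt* if such a plane exists. We then let $A$ be the supremum of the areas of its sections by windward planes.

A body is blunt whenever its boundary is $C^1$ near the points that minimize $n\cdot x$, because $\nu$ is close to $-n$ there. This includes the Apollo capsule, whose only edge faces downstream.

**Theorem 1 (Drag bound).** *There is $c=c(M,\gamma)>0$ such that every admissible flow of radius $\Lambda$ past a blunt convex body satisfies*

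$$D(P)\ge c\,A^2/\Lambda^2 .$$

Von Kármán's linear bound has the same form, with base area and body length in place of $A$ and $\Lambda$. Theorem 1 allows strong shocks, vorticity, recirculation and subsonic pockets.

### 2.3 Every continuous positive wall pressure with enough drag is attained

Call $B$ *piecewise smooth* if $\partial B$ contains a relatively open $C^2$ surface $\Gamma$ of full area whose outward normal rays fill a set with boundary of zero volume. The capsule qualifies, with three circles removed.

**Theorem 2 (Attainment).** *Let $B$ be convex and piecewise smooth, and fix $0<P_-\le P_+$, $d_0>0$ and $s_*\ge s_\infty$. There is $C_*=C_*(B,M,\gamma,P_\pm,d_0)$ with the following property. For every continuous $P:\partial B\to[P_-,P_+]$ with $D(P)>0$, and every $L\ge C_*D(P)^{-1/2}$, there are infinitely many admissible flows with wall pressure $P$ and radius $C_*L$ such that:*

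1. *$p(x)$ has essential limit $P(y)$ as $x\to y\in\Gamma$;*
2. *$s=s_*$ within distance $d_0$ of $B$;*
3. *the disturbance begins at $z=-2L$.*

The two theorems determine both the attainable pressures and the space they require.

**Corollary 3.** *Let $B$ be blunt, convex and piecewise smooth. A continuous $P:\partial B\to[P_-,P_+]$ is the wall pressure of an admissible flow if and only if $D(P)>0$. In that case the infimum $\Lambda(P)$ of the possible radii satisfies*

$$c\,D(P)^{-1/2}\le\Lambda(P)\le C\,D(P)^{-1/2},$$

*with positive constants depending only on $B,M,\gamma,P_\pm$.*

### 2.4 The Apollo wall checks leave the loading undetermined

Take the capsule of [1], with maximum radius $R_b$, $M=10$ and $\gamma=1.4$. Its axial loading is the drag coefficient $C_D=2D/(\pi R_b^2)$, whose experimental reference is $1.44$.

Two further checks in [1] need no experiment. The apex pressure is compared with the Rayleigh–Pitot value, $p^{\rm RP}=0.92298$ in our units. At wall distances from $0.01R_b$ to $0.10R_b$, the entropy rise must be at least $98\%$ of the normal-shock value $\Delta s_{\rm NS}=2.318$.

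**Corollary 4.** *On sufficiently large domains there are admissible flows past the capsule, not required to be axisymmetric, with apex pressure exactly $p^{\rm RP}$ and either of the following sets of properties:*

- *(a) $s-s_\infty=\Delta s_{\rm NS}$ throughout the wall band, and $C_D$ is any prescribed number in $(0,1.84]$;*
- *(b) $H=H_\infty$ everywhere, $s-s_\infty\ge0.98\,\Delta s_{\rm NS}$ throughout the wall band, and $C_D$ is any prescribed number in $(0,0.73]$.*

All these flows have the prescribed geometry, are exactly stationary and have zero weak residual. Whatever the true coefficient is, some flow in (a) misses it by more than $0.9$. Part (b) shows that an additional check of total enthalpy does not identify it either.

## 3. Discussion

The gates have one quantitative consequence for the wall load: a blunt body cannot have small drag unless it disturbs a large region. Up to constants, they have no other consequence for continuous pressures in a fixed positive range. Tightening their tolerances therefore cannot produce an error certificate valid on all domains. Elling argued that the numerical carbuncle reflects nonuniqueness of entropy solutions [12]. Corollary 3 measures the extent of such nonuniqueness at the wall.

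The construction has definite limits. The computation in [1] is axisymmetric. Theorem 1 applies to axisymmetric flows, but we do not prove Theorem 2 in that class. We have not optimized the constants, and we do not claim that the flows fit inside the domains used in [1]. Their stand-off distance is large, so an empirical stand-off correlation would reject them. We also make no claim that they are stable or arise as limits of viscous flows.

Each of these limits points to information that the gates do not contain. A certificate for hypersonic loading must use something further, such as symmetry, regularity, a restriction on the domain, or a property of the scheme that produced the field.

## 4. Methods

### 4.1 Setup

We use three propositions, proved in the Appendix. The first concerns the axial flux of relative entropy, or exergy, in the tradition of [2, 13]. Write $\Theta=p/\rho$. Relative to a reference state $(\hat\rho,\hat u,\hat p)$, define

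$$
\mathcal E=m_z\left[\frac{|u-\hat u|^2}{2}+\frac{\gamma(\Theta-\hat\Theta)-\hat\Theta(s-\hat s)}{\gamma-1}\right]-\hat u_z(p-\hat p).
$$

**Proposition 5.** *If $u_z\ge\sqrt{\gamma\Theta}$ and $\hat u_z\ge\sqrt{\gamma\hat\Theta}$, then $\mathcal E\ge0$.*

Expanding the square shows that $\mathcal E$ is affine in the fluxes:

$$
\mathcal E=m_zH-\hat u\cdot\Pi e-\frac{\hat\Theta\,m_zs}{\gamma-1}+\left[\frac{|\hat u|^2}{2}-\frac{\hat\Theta(\gamma-\hat s)}{\gamma-1}\right]m_z+\hat u_z\hat p. \tag{1}
$$

With the freestream as reference, it becomes

$$
\mathcal E_0=m_z(H-H_\infty)+k-\frac{p_\infty}{\gamma-1}\,m_z(s-s_\infty),\qquad k:=m_z-\Pi_{zz}+p_\infty. \tag{2}
$$

The second proposition carries the wall load into a narrow downstream cone.

**Proposition 6.** *Let $B,P,d_0$ be as in Theorem 2, let $Q=\max P$, and let $0<\delta\le1$ and $\eta>0$. There are constants $R_0<R_1$ and $C_1$, which depend on $P$ only through $P_\pm$, and a symmetric matrix field $\Sigma$ outside $B$, such that:*

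1. *$\int\Sigma\nabla\varphi=-\int_{\partial B}(P-p_\infty)\nu\varphi$ for all $\varphi\in C_c^\infty(\mathbb R^3)$.*
2. *$|\Sigma|\le C_1|x|^{-2}$, and $\Sigma$ is continuous off a closed null set. For $|x|>R_1$ it is smooth and vanishes unless $r\le\delta z/2$.*
3. *The ball $|x|<R_0$ contains the $d_0$-neighborhood of $B$. In this ball, $p_\infty I+\Sigma$ is within $\eta$ of a symmetric matrix with eigenvalues $(Q,Q,\lambda)$, where $\min P\le\lambda\le Q$. Outside it, the same holds with eigenvalues $(p_\infty,p_\infty,\lambda)$, where $\lambda$ lies between $p_\infty$ and $Q$.*
4. *The least eigenvalue of $p_\infty I+\Sigma$ tends to $P(y)$ as $x\to y\in\Gamma$.*

The third is a local form of stationary convex integration. Its method is due to [7–9], and we include a proof only to have the exact statement needed.

**Proposition 7.** *Let $O\subset\mathbb R^3$ be bounded and open. Let $\rho>0$, $1/\rho$, $p$, $\bar m$ and the symmetric field $\bar\Pi$ be bounded and continuous on $O$, with $\bar\Pi-pI-\bar m\otimes\bar m/\rho$ positive definite. Then there are infinitely many $u\in L^\infty(O)$ with $\rho|u|^2+3p=\operatorname{tr}\bar\Pi$ such that $\rho u-\bar m$ and $\rho u\otimes u+pI-\bar\Pi$, extended by zero, are divergence-free in $\mathbb R^3$.*

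### 4.2 Proof of Theorem 1

*Stage one: drag controls the exergy at the exit.* Subtract the freestream fluxes in (G2). By (G3) the differences have bounded support, and by (G4) we may let $\varphi$ tend to the indicator of $\{z<h\}$. This gives

$$\int_{z=h}(m_z-1)=\int_{z=h}m_z(H-H_\infty)=0,\qquad \int_{z=h}k=D.$$

Since $m_z(s-s_\infty)\ge0$ at the exit, Eq. (2) and Proposition 5 yield

$$\mathcal E_0\ge0\ \text{ on }z=h,\qquad \int_{z=h}\mathcal E_0\le D. \tag{3}$$

*Stage two: one conserved current has a sign on Mach planes.* Let $\{n\cdot x=t_1\}$ be windward, with sectional area $A_1$. Set

$$J=\Pi n-2am-J_\infty,$$

where the constant $J_\infty$ makes $J$ vanish in the freestream. Then $J_\infty\cdot n=p_\infty-a^2=-(\gamma-1)p_\infty$, and

$$J\cdot n=\rho(u\cdot n-a)^2+p-p_\infty-a^2(\rho-1)\ge0,$$

because $p\ge p_\infty\rho^\gamma\ge p_\infty+a^2(\rho-1)$. Sideris used this convexity inequality to prove singularity formation [14].

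Let $f$ be smooth and nonincreasing, with $0\le f\le1$ and $f=0$ on $[t_1,\infty)$. Letting $\varphi$ tend to $f(n\cdot x)\mathbf 1_{z<h}$ in (G2) gives

$$
-\int_{z=h}f\,J\cdot e=\int_\Omega|f'|\,J\cdot n-\int_{\partial B}fP\,\nu\cdot n+(\gamma-1)p_\infty\int_B|f'|
\ \ge\ (\gamma-1)p_\infty\int_B|f'|. \tag{4}
$$

*Stage three: exergy controls this current.* Consider the reference states

$$\hat u=e-tn,\qquad \hat\Theta=p_\infty,\qquad \hat p=p_\infty\exp\frac{at+t^2/2}{p_\infty}.$$

They are axially supersonic for $0\le t\le t_0(M)$, and $\hat s=s_\infty-(\gamma-1)\ln(\hat p/p_\infty)$. By Eq. (1), the corresponding exergy flux is

$$\mathcal E_t=\mathcal E_0+t\,J\cdot e+c(t).$$

Evaluating at the freestream gives $c(t)=-at+(1-at)(\hat p-p_\infty)=O(t^2)$. Proposition 5 therefore gives, at the exit,

$$-J\cdot e\le\mathcal E_0/t+C_0t\qquad(0<t\le t_0), \tag{5}$$

with $C_0=C_0(M,\gamma)>0$.

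*The conclusion.* At the exit, $J$ vanishes for $r>\Lambda$. Combine Eqs. (3)–(5), and let $f$ fall from $1$ to $0$ on shrinking intervals ending at $t_1$. Sectional area is continuous at planes that meet the interior of $B$, so

$$(\gamma-1)p_\infty A_1\le D/t+C_0\pi\Lambda^2t .$$

Put $c_1=\min\{t_0,(\gamma-1)p_\infty/(2C_0)\}$. Since $A_1\le\pi\Lambda^2$, we may take $t=c_1A_1/(\pi\Lambda^2)$. Then $D\ge(\gamma-1)p_\infty c_1A_1^2/(2\pi\Lambda^2)$. Taking the supremum over windward planes proves the theorem. ∎

### 4.3 Proof of Theorem 2

We build a divergence-free pair $\bar w=(\bar m,\bar\Pi)$ on $\{z<L\}\setminus B$, attach a classical exit layer, and apply Proposition 7.

Constants $c,C$ depend only on $M$, $\gamma$ and the fixed cutoffs. Fix $0<\eta\le\min(P_-,p_\infty)/4$. The remaining parameters are chosen in the order $\delta$ (small), then $R$, $N$, $L$ (large). Let $\zeta$ be smooth and nonincreasing on $[0,\infty)$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Write $X=(X_\perp,Z)=x/L$.

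*Stage one: mixtures of the stream with gas at rest have a positive margin.* States with $H=H_\infty$ and $s=s_\infty$ have pressure $p$ and speed $q$ given by

$$p=p_\infty\rho^\gamma,\qquad q^2=1+\frac{2a^2}{\gamma-1}(1-\rho^{\gamma-1}).$$

The function $\rho q^2+3p$ vanishes at $\rho=0$ and has derivative $q^2+\gamma p/\rho>0$. Thus the equation $\operatorname{tr}\Pi=\rho q^2+3p$ defines positive $\rho,p,q$ smoothly on an open interval of traces containing $(0,1+3p_\infty]$. With these functions, put

$$\mathcal S(m,\Pi)=\Pi-pI-m\otimes m/\rho .$$

For $0\le\chi\le1$ let

$$w[\chi]=\big((1-\chi)e,\ p_\infty I+(1-\chi)\,e\otimes e\big).$$

Here $w[0]$ is the freestream and $w[1]$ is gas at rest. Along this segment $\rho\le1$ and $p_\infty-p\ge c\chi$. Moreover,

$$
1-\chi-\rho=p_\infty\Big[\frac{2\gamma(\rho-\rho^\gamma)}{\gamma-1}-3(1-\rho^\gamma)\Big]\le-p_\infty(1-\rho^\gamma)\le0,
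$$

because $\gamma\rho\le\gamma-1+\rho^\gamma$. Hence

$$\mathcal S(w[\chi])=(p_\infty-p)I+(1-\chi)\Big(1-\frac{1-\chi}{\rho}\Big)e\otimes e\ \ge\ c\chi I. \tag{6}$$

*Stage two: one potential generates conservative perturbations.* For a scalar function $\psi$, define

$$
\mathcal L\psi=(\Pi'e,\Pi'),\qquad
\Pi'=\begin{pmatrix}\psi_{zz}I_2&-\nabla_\perp\psi_z\\-\nabla_\perp\psi_z^{\top}&\Delta_\perp\psi\end{pmatrix}.
$$

Both components are divergence-free, and they do not change $k$. At the freestream, the induced density variation is $\rho'=(2\psi_{zz}+\Delta_\perp\psi)/(1+a^2)$. With $m'=\Pi'e$, the variation of $\mathcal S$ is $\Pi'-a^2\rho'I-e\otimes m'-m'\otimes e+\rho'e\otimes e$. This simplifies to

$$
d\mathcal S_{w[0]}(\mathcal L\psi)=\frac{\Box\psi}{M^2+1}\operatorname{diag}(1,1,2),\qquad \Box=(M^2-1)\partial_z^2-\Delta_\perp. \tag{7}
$$

*Stage three: a slender double cone brings the mean flow to rest.* Let $\ell_0$ be smooth, even and nondecreasing in $|t|$, equal to $1$ for $|t|\le1$ and to $|t|$ for $|t|\ge2$. Set $\ell(z)=R\ell_0(\delta z/R)$, so that $|\ell'|\le C\delta$ and $|\ell\ell''|\le C\delta^2$.

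Put $g(t)=\int_t^\infty\tau\zeta(\tau)\,d\tau$, and notice that $g\le2\zeta$. Define $\Phi$ by $t\Phi'=g(0)-g(t)$, with $\Phi(t)=g(0)\ln t$ for $t\ge2$. Let

$$\psi_1=-R^2\big[\Phi(r/\ell)+g(0)\ln(\ell/L)\big],\qquad \chi=R^2\ell^{-2}\zeta(r/\ell)\in[0,1].$$

Then $\psi_1$ is smooth, $\Delta_\perp\psi_1=-\chi$, and $\partial_z\psi_1=-R^2(\ell'/\ell)\,g(r/\ell)$. One more derivative gives $|\nabla\partial_z\psi_1|\le C\delta\chi$. Therefore

$$w[0]+\mathcal L\psi_1=w[\chi]+O(\delta\chi),$$

and the left side equals $w[1]$ exactly on $|x|\le R$.

Cut off $\psi_1$ by $\zeta_L=\zeta(4|X|)$, and write $\tilde\chi=\zeta_L\chi$. For large $L$, each point of the shell $\frac14\le|X|\le\frac12$ has either $\ell=\delta|z|$ or $r\ge2\ell\ge2\delta|z|$. On this shell,

$$\psi_1=-R^2\Big[\Phi\Big(\frac{|X_\perp|}{\delta|Z|}\Big)+g(0)\ln(\delta|Z|)\Big],$$

read as $-R^2g(0)\ln|X_\perp|$ where $|X_\perp|\ge2\delta|Z|$. This is a smooth function of $X$ that does not depend on $L$. The terms containing derivatives of $\zeta_L$ are thus at most $C(R,\delta)L^{-2}$.

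*Stage four: a weak compression supplies a margin away from the cone.* Set

$$b=\frac{\min(1,M^2-1)}{24},\qquad \vartheta=(Z+2-b|X_\perp|^2)_+,\qquad \psi_2=N\vartheta^6,\qquad \varepsilon=\frac{N}{L^2}.$$

Where $Z\le1$ and $\vartheta>0$, we have $\vartheta\le3$ and $4b^2|X_\perp|^2\le12b\le(M^2-1)/2$. Consequently,

$$
\Box\psi_2=\varepsilon\big[30\vartheta^4(M^2-1-4b^2|X_\perp|^2)+24b\vartheta^5\big]\ge c\varepsilon\vartheta^4,\qquad |\mathcal L\psi_2|\le C\varepsilon\vartheta^4. \tag{8}
$$

Let $\psi_2^{\rm lin}$ be the first-order Taylor polynomial of $\psi_2$ at the origin, and put $\psi_3=-\zeta(2|x|/R)(\psi_2-\psi_2^{\rm lin})$. Then $\mathcal L(\psi_2+\psi_3)=0$ on $|x|\le R/2$. Also $|\mathcal L\psi_3|\le C\varepsilon\tilde\chi$, because $\tilde\chi=1$ on the support of $\psi_3$.

*Stage five: the drag is spread over the whole exit.* Take $\Sigma$ from Proposition 6. Its first two properties give $\int_{z=L}\Sigma_{zz}=-D$. Define a probability density and a transverse vector field by

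$$
\kappa(X_\perp)=\frac{5b}{3\pi}\Big(1-\frac{b|X_\perp|^2}{3}\Big)_+^4,\qquad
W_0(X)=-\big(1-\zeta(2|X_\perp|)\big)\Big(\frac{\vartheta}{3}\Big)^5\frac{X_\perp}{2\pi|X_\perp|^2}.
$$

Derivatives in this stage are taken in $X$. At $Z=1$ we have $\operatorname{div}_\perp W_0=\kappa$ for $|X_\perp|\ge1$. Hence

$$f(X_\perp)=D\big(\kappa-\operatorname{div}_\perp W_0|_{Z=1}\big)+L^2\,\Sigma_{zz}(LX_\perp,L)$$

is smooth, has zero integral and is supported in the unit disc. It is bounded uniformly in $L$ and $P$, since $D\le P_+|\partial B|$.

Choose a smooth bump $\alpha$ of unit integral in $(-1,1)$, and put $F(X_2)=\int f\,dX_1$. The field

$$V_1=\int_{-1}^{X_1}\big(f(t,X_2)-\alpha(t)F(X_2)\big)\,dt,\qquad V_2=\alpha(X_1)\int_{-1}^{X_2}F(t)\,dt$$

is uniformly bounded, is supported in $[-1,1]^2$, and satisfies $\operatorname{div}_\perp V=f$.

Let $\omega(Z)$ be smooth, with $\omega=0$ for $Z\le\frac12$ and $\omega(1)=1$. Set

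$$W=\omega(Z)(DW_0+V),\qquad \mu=L^{-2}\big(-\partial_ZW,\ \operatorname{div}_\perp W\big).$$

Then $\mu$ is divergence-free, $|\mu|$ is at most a uniform multiple of $L^{-2}\vartheta^4$, and

$$\mu_z-\Sigma_{zz}=DL^{-2}\kappa\qquad\text{on }z=L. \tag{9}$$

*Stage six: the margins dominate every error.* Define

$$\bar w=w[0]+\mathcal L(\zeta_L\psi_1+\psi_2+\psi_3)+(\mu,\Sigma).$$

This pair is divergence-free and equals the freestream where $\vartheta=0$. In the cavity $K=\{|x|<R/2\}\setminus B$ it equals $(0,p_\infty I+\Sigma)$. It therefore has the mass and momentum wall traces required in (G2).

Choose $R>2R_1$ with $16C_1\le\delta R^2$. On the support of $\Sigma$ outside the cavity, $r\le\delta z/2\le\ell\le4|x|$. There,

$$|\Sigma|\le16C_1R^{-2}\chi\le\delta\chi .$$

For $|x|\ge L/4$ we use $|\Sigma|\le16C_1L^{-2}$ instead. We have $\vartheta\ge1$ on this part of the support with $z\le L$, and also on the shell of stage three. Thus, on $O=\{z<L,\ \vartheta>0,\ |x|>R/2\}$,

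$$\bar w=w[\tilde\chi]+\mathcal L\psi_2+v,\qquad |v|\le C(\delta+\varepsilon)\tilde\chi+C_2L^{-2}\vartheta^4,$$

where $C_2$ does not depend on $N$, $L$ or the particular $P$.

The map $\mathcal S$ is smooth near the segment of stage one, and $d\mathcal S_{w[\tilde\chi]}=d\mathcal S_{w[0]}+O(\tilde\chi)$. Taylor's formula and Eqs. (6)–(8) give

$$
\mathcal S(\bar w)\ge\Big[(c-C\delta-C\varepsilon)\,\tilde\chi+\big(c-CC_2/N-C\varepsilon\big)\,\varepsilon\vartheta^4\Big]I .
$$

Fix $\delta$ small, which determines $\Sigma$, $R$ and $C_2$. Next fix $N\ge C_2$ large. Finally, take $L\ge L_0$ so that $\varepsilon$ is small. Then $\mathcal S(\bar w)$ is positive definite on $O$.

*Stage seven: the drag pays for a supersonic exit.* The map $(\rho,u,p)\mapsto(m_z,\Pi e,H)$ is a local diffeomorphism at the freestream. Indeed, a variation that preserves $m_z$ and $\Pi e$ has $u_\perp'=0$ and $\rho'=p'=-u_z'$, and then $H'=(a^2-1)u_z'/(\gamma-1)$.

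On $z=L$ there is consequently a $C^3$ state with

$$m_z=\bar m_z,\qquad \Pi e=\bar\Pi e,\qquad H=H_\infty,$$

within $C\varepsilon\vartheta^4$ of the freestream. By Proposition 5, the smooth function $\mathcal E_0$ has a local minimum, equal to zero, at the freestream. Thus $\mathcal E_0\le C\varepsilon^2\vartheta^8$ for this state. Eqs. (2) and (9) give

$$
\frac{p_\infty}{\gamma-1}\,m_z(s-s_\infty)=DL^{-2}\kappa-\mathcal E_0\ \ge\ \big(cD-CN^2L^{-2}\big)L^{-2}\vartheta^4 .
$$

The right side is nonnegative when $L\ge C_*D^{-1/2}$. Since $D\le P_+|\partial B|$, enlarging $C_*$ also ensures $L\ge L_0$.

For $C^1$ fields, the steady Euler equations are equivalent to

$$\frac{u\cdot\nabla p}{\gamma p}+\operatorname{div}u=0,\qquad \rho(u\cdot\nabla)u+\nabla p=0,\qquad u\cdot\nabla s=0 .$$

When $u_z>\sqrt{\gamma p/\rho}$, this system is symmetric hyperbolic with $z$ as time. We use the standard local existence theorem [15, Theorem 2.1]. In two space variables, data that differ from a constant by an $H^3$ function and lie in a compact subset of the hyperbolic region generate a $C^1$ solution for a short time. Disturbances travel at finite speed.

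We obtain a supersonic solution on a slab $L\le z\le h$. Its disturbance lies in $|x|\le CL$, and $s\ge s_\infty$ because entropy is transported from $z=L$.

*Stage eight: oscillations produce exact solutions.* Apply Proposition 7 on $O$, with $\rho,p$ from stage one. The resulting velocity has speed $q$, so $H=H_\infty$ and $s=s_\infty$ on $O$.

In the cavity, let $\lambda$ be the least eigenvalue of $\bar\Pi$. Put $d=\min(1,\operatorname{dist}(\cdot,B))$ and $p^0=\lambda-\eta d$. At a point $x_0$ outside the null set of Proposition 6, define $\rho$ and $q>0$ by

$$p^0=\exp(s_*)\rho^\gamma,\qquad \rho q^2=\operatorname{tr}\bar\Pi-3p^0. \tag{10}$$

Freeze the resulting values of $H$ and $s$. As in stage one, the equation $\operatorname{tr}\bar\Pi=\rho q^2+3p$ then defines continuous $\rho,p,q$ near $x_0$. On all sufficiently small balls about $x_0$ we have $|p-p^0|<\eta d/2$, so $\bar\Pi-pI$ is positive definite.

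By Vitali's covering theorem, countably many disjoint such balls cover $K$ up to a null set. Apply Proposition 7 in each. The choice of $\eta$ bounds $p$ and $\rho$ above and below on $K$, and $\rho|u|^2\le\operatorname{tr}\bar\Pi$ bounds the velocity. Where $z<L$ and $\vartheta=0$, use the freestream.

*The conclusion.* In each cell, meaning $O$ or one of the balls, $H$ and $s$ are constant, and $m-\bar m$ extends by zero to a divergence-free field. Also $\bar m=0$ in the cavity. Summing over the cells shows that, on $z<L$, the fluxes

$$m,\quad \Pi,\quad Hm,\quad sm$$

have the same integrals against $\nabla\varphi$ as $\bar m$, $\bar\Pi$, $H_\infty\bar m$ and $s_\infty\bar m$.

The first three match the classical layer across $z=L$. For the fourth,

$$\int_\Omega s\,m\cdot\nabla\varphi=-\int_{z=L}m_z(s-s_\infty)\varphi\le0\qquad(\varphi\ge0).$$

Thus (G1)–(G4) hold. Properties 1 and 2 follow from Proposition 6 and Eq. (10).

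For $z\le-2L$ the flow is the freestream. On the axis with $-2L<z<-L/2$, the trace of $\bar\Pi$ exceeds its freestream value by $\varepsilon(60\vartheta^4-24b\vartheta^5)>0$, so $\rho>1$ nearby. This is property 3. Proposition 7 supplies infinitely many velocities. ∎

### 4.4 Proof of Corollary 4

Take $d_0=R_b$ and $Q=p^{\rm RP}$. Consider a continuous pressure that equals $Q$ on the upstream-facing surface and drops quickly to $P_-$ behind the shoulder. Its drag is arbitrarily close to $(Q-P_-)\pi R_b^2$. Interpolating with the constant $Q$ gives every smaller positive drag and preserves the apex value. Since $2Q>1.84$, part (a) follows from Theorem 2 with small $P_-$ and $s_*=s_\infty+\Delta s_{\rm NS}$.

For (b), take $P_-=0.6Q$, which allows every positive $C_D<0.8Q$, and $0.8Q>0.73$. In Eq. (10), replace the first equation by $H=H_\infty$. With $T=\operatorname{tr}\bar\Pi$, this gives

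$$\rho H_\infty=\frac{T-3p}{2}+\frac{\gamma p}{\gamma-1}$$

throughout the cavity, so $\rho$ is again bounded above and below. Only the entropy needs checking.

At fixed $H$, the entropy is a constant minus $(\gamma-1)\ln p_0$, where $p_0$ is the stagnation pressure. For $\gamma=1.4$,

$$p_0=p\Big(1+\frac{T-3p}{7p}\Big)^{7/2}.$$

For $|x|<R_0$, Proposition 6 gives $(p,T-3p)=(yQ,\,2(1-y)Q)+O(\eta)$ with $y\in[0.6,1]$. Hence

$$p_0/Q=y^{-5/2}\big((5y+2)/7\big)^{7/2}+O(\eta).$$

The main term is decreasing on $[0.6,1]$ and is below $1.105$ at $y=0.6$. Since $0.4\ln1.105<0.04<0.02\,\Delta s_{\rm NS}$, the wall check holds for small $\eta$.

In the rest of the cavity, $p=p_\infty+O(\eta)$ and $T-3p\le Q-p_\infty+O(\eta)$, where $Q-p_\infty<0.92$. The freestream has $T-3p=1$, so $s>s_\infty$ for small $\eta$. ∎

## References

1. J. D. Toscano, Z. Chai, G. E. Karniadakis, GRAFT-ATHENA: Self-improving agentic teams for autonomous discovery and evolutionary numerical algorithms, arXiv:2605.11117 (2026).
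2. K. Oswatitsch, Der Luftwiderstand als Integral des Entropiestromes, Nachr. Akad. Wiss. Göttingen, Math.-Phys. Kl. (1945).
3. T. von Kármán, The problem of resistance in compressible fluids, Fifth Volta Congress, Rome (1935).
4. W. D. Hayes, Linearized Supersonic Flow, Ph.D. thesis, California Institute of Technology (1947).
5. M. Bae, W. Xiang, Detached shock past a blunt body, arXiv:1909.13281.
6. V. W. Elling, Weak-type bow shocks, arXiv:2611.28698 (2026).
7. C. De Lellis, L. Székelyhidi Jr., On admissibility criteria for weak solutions of the Euler equations, Arch. Ration. Mech. Anal. 195 (2010) 225–260.
8. A. Choffrut, L. Székelyhidi Jr., Weak solutions to the stationary incompressible Euler equations, arXiv:1401.4301 (2014).
9. A. Huang, Weak solutions to the steady compressible Euler equations with source terms, arXiv:2405.08394 (2024).
10. E. Chiodaroli, E. Feireisl, O. Kreml, S. Markfelder, Maximal entropy production principle and the Euler system of gas dynamics, arXiv:2605.26687 (2026).
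11. E. Tadmor, A minimum entropy principle in the gas dynamics equations, Appl. Numer. Math. 2 (1986) 211–219.
12. V. Elling, The carbuncle phenomenon is incurable, Acta Math. Sci. 29B (2009) 1647–1656.
13. C. M. Dafermos, The second law of thermodynamics and stability, Arch. Ration. Mech. Anal. 70 (1979) 167–179.
14. T. C. Sideris, Formation of singularities in three-dimensional compressible fluids, Comm. Math. Phys. 101 (1985) 475–485.
15. A. Majda, Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables, Springer (1984).
16. Y. Mao, Z. Tao, Localized initial data for Einstein equations, arXiv:2210.09437 (2022).
17. E. Feireisl, C. Klingenberg, O. Kreml, S. Markfelder, On oscillatory solutions to the complete Euler system, J. Differential Equations 269 (2020) 1521–1543.

## Appendix A. Mathematical foundations

### A.1 Positivity of the supersonic exergy flux

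*Proof of Proposition 5.* Put $\beta(t)=t-1-\ln t$, $\theta=\Theta/\hat\Theta$, $y=p/\hat p$ and $v=\hat u_z/u_z$. Since $s=\gamma\ln\Theta-(\gamma-1)\ln p$,

$$\frac{\mathcal E}{m_z\hat\Theta}=\frac{|u-\hat u|^2}{2\hat\Theta}+\frac{\gamma\beta(\theta)}{\gamma-1}+\ln y-v\theta\Big(1-\frac1y\Big).$$

The minimum over $y$ of the last two terms is $-\beta(v\theta)$. The two supersonic conditions give $|u-\hat u|^2/\hat\Theta\ge\gamma(1-v)^2\max(v^{-2},\theta)$. It therefore suffices to prove

$$\beta(v\theta)\le\frac{\gamma\beta(\theta)}{\gamma-1}+\frac\gamma2(1-v)^2\max(v^{-2},\theta). \tag{11}$$

We use the identity $\beta(v\theta)=\beta(\theta)+\beta(v)+(\theta-1)(v-1)$.

*Case $v\le1$.* Here $\beta(v)\le(1-v)^2/(2v^2)$ and $\beta(\theta)\ge(1-\theta)_+^2/2$. Young's inequality bounds the cross term by $\beta(\theta)/(\gamma-1)+(\gamma-1)(1-v)^2/2$.

*Case $v>1$, $\theta\ge1$.* Here $\beta(v)\le(v-1)^2/2$ and $\beta(\theta)\ge(\theta-1)^2/(2\theta)$. The cross term is at most $\beta(\theta)/(\gamma-1)+(\gamma-1)\theta(v-1)^2/2$.

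*Case $v>1>\theta$.* If $v\theta\le1$, then $\beta(v\theta)\le\beta(\theta)$. Otherwise $\beta(v\theta)\le(v\theta-1)^2/2\le\theta(v-1)^2/2$.

Each case gives Eq. (11). ∎

### A.2 Transport of the wall load

*Proof of Proposition 6.* Constants here may depend on $B$, $P_\pm$, $p_\infty$ and $\delta$.

*Stage one: normal struts.* By convexity, the map $(y,t)\mapsto y+t\nu(y)$ is injective on $\Gamma\times(0,\infty)$, has open image, and has Jacobian $\mathcal J\ge1$. On its image put

$$\sigma=(Q-P(y))/\mathcal J,\qquad \Sigma_0=-\sigma\,\nu(y)\otimes\nu(y),$$

and set both to zero elsewhere. Integration along the rays gives

$$\int\Sigma_0\nabla\varphi=\int_{\partial B}(Q-P)\nu\varphi. \tag{12}$$

A ray crosses a ball of radius $t$ in length at most $2t$, and $0\le\sigma\le Q$. The integral of $\sigma$ over any such ball is therefore at most $C\min(t^3,t)$. Summing over dyadic shells gives

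$$\sup_x\int\sigma(y)\,|x-y|^{-2}\,dy\le C. \tag{13}$$

*Stage two: redirection downstream.* For large $\tau$, let $\zeta_\tau=\zeta(|x|/\tau)$ and $F=\Sigma_0\nabla\zeta_\tau$. Then $|F|\le C\sigma/\tau$ and $\|F\|_{L^1}\le C$. We remove this force with conical kernels of the type used in [16].

Take the two spherical caps of angular radius $\delta/16$ centered at $(\pm\sin\frac\delta8,0,\cos\frac\delta8)$. The coordinate functions are linearly independent on each cap. There are therefore smooth weights $g_j^\pm$ supported in the caps with $\int g_j^\pm(\xi)\,\xi\,d\xi=e_j$. Put

$$G_j^\pm(x)=g_j^\pm(x/|x|)\,\frac{x\otimes x}{|x|^4}.$$

Polar coordinates give $\int G_j^\pm\nabla\varphi=-e_j\varphi(0)$. Consequently

$$\Sigma_c=\sum_{\pm}\sum_{j=1}^3G_j^\pm*\big(F_j\mathbf 1_{\pm x_1>0}\big)$$

has divergence $F$. It is continuous, is smooth for $|x|>2\tau$, and is $O(|x|^{-2})$ at infinity. By Eq. (13), $|\Sigma_c|\le C/\tau$.

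If $\pm y_1>0$, every direction in the corresponding cap makes an angle of at least $\delta/16$ with $-y$. The ray from $y$ in that direction stays at distance at least $|y|\sin(\delta/16)$ from the origin. For large $\tau$, therefore, $\Sigma_c$ vanishes near $B$ and $|\Sigma_c|\le\eta$. All directions used satisfy $|\xi_\perp|\le\delta\xi_z/4$, so far from $B$ the support lies in $r\le\delta z/2$. The field $\Sigma_1=\zeta_\tau\Sigma_0-\Sigma_c$ still satisfies Eq. (12).

*Stage three: pressurization.* Choose $R_0$ so that the ball of that radius contains the $d_0$-neighborhood of $B$ and $|\Sigma_1|\le\eta/2$ outside it. Inside the ball set $E=(Q-p_\infty)I$. At radius $t>R_0$, let $E$ have radial and tangential eigenvalues

$$E_{\rm rad}=(Q-p_\infty)\frac{R_0^2}{t^2}\,\zeta(t/\tau'),\qquad E_{\rm tan}=\frac{(t^2E_{\rm rad})'}{2t},$$

where $\tau'>R_0$. The radial traction is continuous at $R_0$, and $E_{\rm rad}'+2(E_{\rm rad}-E_{\rm tan})/t=0$. Thus $E$ is divergence-free and compactly supported. For large $\tau'$ we have $|E_{\rm tan}|\le\eta/2$.

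Set $\Sigma=\Sigma_1+E$ and take $R_1>2\tau'$ large. Properties 1–3 follow. Near $B$, the least eigenvalue of $p_\infty I+\Sigma$ is $Q-\sigma$, which gives property 4. ∎

### A.3 Stationary oscillations

The argument follows [7–9]. Its use cell by cell, with constant thermodynamic quantities, is in the spirit of [17].

*Proof of Proposition 7.* The functions $\rho$ and $p$ are now fixed. Write $\mathcal S=\Pi-pI-m\otimes m/\rho$ and $\rho q^2=\operatorname{tr}\bar\Pi-3p$.

Let $\mathcal X_0$ consist of the pairs $(m,\Pi)$ with $\mathcal S>0$ on $O$ that differ from $(\bar m,\bar\Pi)$ by a smooth, compactly supported, divergence-free pair with symmetric trace-free matrix part. These pairs are uniformly bounded, because $0\le m\otimes m/\rho\le\Pi-pI$ and the trace is fixed. Their weak $L^2$ closure $\mathcal X$ is compact and metrizable. By convexity, $\mathcal S\ge0$ almost everywhere for each of its elements.

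*Stage one: an admissible direction.* Fix an element of $\mathcal X_0$ and a point of $O$. Let $\lambda$ be the largest eigenvalue of $\mathcal S$ there, with unit eigenvector $f$. Put $v=m/\rho$, $v'=v-(v\cdot f)f$, and

$$(\hat m,\hat\Pi)=\rho\,(f,\ v'\otimes f+f\otimes v').$$

The matrix $\hat\Pi$ is trace-free. Adding $t(\hat m,\hat\Pi)$ changes $\mathcal S$ by $-\rho(2t\,v\cdot f+t^2)f\otimes f$. Since $|v|\le q$ and $\lambda\le\rho q^2$, positivity persists for $|t|\le t_1:=\lambda/(4\rho q)$. Moreover $t_1|\hat m|\ge\operatorname{tr}\mathcal S/(12q)$.

*Stage two: localization.* In three dimensions there is a unit vector $\xi$ orthogonal to $v$ and $f$. It satisfies $\hat m\cdot\xi=0$ and $\hat\Pi\xi=0$. The operator $\mathcal P=\Delta I-\nabla\otimes\nabla$ satisfies $\operatorname{div}\mathcal P=0$, $\mathcal P^2=\Delta\mathcal P$ and $\operatorname{tr}\mathcal P=2\Delta$. For a smooth cutoff $0\le\alpha\le1$, the pair

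$$
t_1\Big(\Delta\mathcal P\hat m,\ \ \mathcal P\hat\Pi\mathcal P-\tfrac12\operatorname{tr}(\mathcal P\hat\Pi)\,\mathcal P\Big)\big[j^{-4}\alpha(x)\cos(j\,\xi\cdot x)\big]
$$

is therefore divergence-free, with symmetric trace-free matrix part. It equals $t_1\alpha\cos(j\,\xi\cdot x)(\hat m,\hat\Pi)+O(1/j)$.

By continuity, the segment chosen at a point remains admissible on a small closed ball about it. Choose finitely many disjoint such balls, for which the Riemann sum of $(\operatorname{tr}\mathcal S)^2$ is at least half its integral over $O$. Place one wave in each, with $\alpha=1$ on the concentric ball of half the radius. For large $j$ we obtain $(m_j,\Pi_j)\in\mathcal X_0$, converging weakly to $(m,\Pi)$, with

$$\liminf_{j\to\infty}\int_O|m_j-m|^2\ge c\int_O(\operatorname{tr}\mathcal S)^2, \tag{14}$$

where $c>0$ depends only on $\sup q$.

*Stage three: Baire category.* The identity map from $\mathcal X$ to $L^2$ with its norm topology is a pointwise limit of continuous maps, namely mollifications. Its points of continuity are therefore dense in $\mathcal X$.

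At such a point $w$, every sequence in $\mathcal X_0$ that converges weakly to $w$ converges strongly. Take one such sequence. By Eq. (14), each term can be perturbed so that the new sequence still converges weakly to $w$, while the squared $L^2$ size of the perturbation is at least $\frac c2\int(\operatorname{tr}\mathcal S)^2$. Both sequences converge strongly, so $\operatorname{tr}\mathcal S=0$ almost everywhere at $w$. Hence $\mathcal S=0$, and $u=m/\rho$ has the required properties.

Eq. (14) also shows that $\mathcal X$ has no isolated points. Its dense set of continuity points is therefore infinite. ∎
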